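# A skip connection of optimal norm makes monotone deep residual networks efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep residual network that is constrained to be monotone, and is supplemented by a linear skip connection $A$, comes with a deterministic bound on its uniform error. This bound grows with $\|A\|$, while without a skip connection monotone networks can be exponentially larger than unconstrained ones. We prove that small norm and small size can be had together. Any ReLU network with $S$ bounded weights that fits an $L$-Lipschitz function on a grid of mesh $\delta$ in $[0,1]^n$ can be converted into a monotone residual network of depth $S\cdot\mathrm{poly}(n,\log(L/\delta),1/\eta)$ with $\|A\|=(1+\eta)nL$. Both this norm and the resulting uniform error are optimal in the worst case, up to the factor $1+\eta$. For monotone targets, which in principle need no skip connection, lowering $\|A\|$ to $nL/r$ multiplies the size by at most $(2nL/\delta)^{O(r)}$ and can force size $2^{r^{\Omega(1)}}$.

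**Keywords:** Deep residual networks, monotone networks, skip connections, uniform approximation, circuit complexity.

## 1. Introduction

A proof of stability or safety for a feedback loop containing a neural network needs a bound on the network's error at every state. Monotonicity is one of the few properties that turn finitely many samples into such a bound. It was used in (Tabuada and Gharesifard, 2020) to pass from controllability of finite ensembles to uniform approximation, see also (Rodríguez Abella et al., 2026), and more recently to certify safety (Alavi et al., 2026). Marchi et al. (2021) built a training method on it. They constrain the weights of a residual network $\phi$ so that it is monotone and add a linear skip connection $A$. The uniform error of $\phi+A$ is then controlled by the training error, the regularity of the target, and the product $\|A\|\delta$, where $\delta$ is the spacing of the samples.

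Their universal approximation theorem for this architecture bounds neither the depth nor $\|A\|$, and it lets $A$ depend on the accuracy. The cost of the guarantee is therefore unknown, and there is reason to expect it to be high. Mikulincer and Reichman (2022) exhibit a monotone function that has small unconstrained networks but only exponentially large monotone threshold networks. Further lower bounds appear in (Hertrich and Loho, 2024; Bakaev et al., 2025). Negative weights can be absorbed into $A$ one at a time, but $\|A\|$ then grows exponentially with the size of the network and the error bound becomes vacuous.

This paper shows that the cost is polynomial, even for the smallest skip connection that can serve all Lipschitz functions. We prove three results: 1) every network that fits an $L$-Lipschitz map of $n$ variables can be converted into a monotone one with $\|A\|=(1+\eta)nL$, with an overhead that is polynomial in $n$ and in the *logarithm* of the accuracy, whereas no norm below $nL$ suffices at any size; 2) for maps into $\mathbb R^n$, width $2n+O(1)$ and polynomial depth capture exactly the Lipschitz maps that have polynomial-size Boolean circuits; 3) for monotone targets the overhead is polynomial in $n/\delta$ when $\|A\|$ is any constant fraction of $nL$, and can be superpolynomial once $\|A\|\le nL/\log^8 n$.

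The closest earlier result is the theorem of Berkowitz (1982) that negations do not help a Boolean circuit on inputs of one fixed Hamming weight. Adding a dominant monotone term to remove signs also appears in (Smale, 1976; Hrubeš, 2020), and Lemma 4 below is a version of this idea. Our task is to go from one slice to the whole cube while adding no more than the Lipschitz constant requires. Nolte et al. (2023) also combine a Lipschitz network with a linear term, but they impose the Lipschitz bound layer by layer and prove no simulation of unconstrained networks. We further borrow the folding maps of (Telgarsky, 2016), diagonally shifted grids (Kolmogorov, 1957; Lovász, 1983), and max–min gluing (Sill, 1997; Anil et al., 2019). The doubling of periods in Theorem 6 is modeled on phase estimation (Kitaev, 1995).

## 2. Monotone residual networks and their guarantees

This section recalls the setting of (Marchi et al., 2021) and fixes a measure of size. Vectors carry the supremum norm, to which all Lipschitz constants refer, and matrices carry the induced norm. We write $u(x)=x_1+\dots+x_n$, and $\mathbf 1$ for the $m\times n$ matrix of ones, so that $\|\mathbf 1\|=n$. The domain is $E=[0,1]^n$ and the sample set is $E_\delta=E\cap\delta\mathbb Z^n$, where $1/\delta\in\mathbb N$. Logarithms are in base 2.

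### 2.1. The constrained control system

A residual network of width $d$ is the control system:

$$z(k+1)=z(k)+s(k)\Sigma(W(k)z(k)+b(k)),\tag{1}$$

with state in $\mathbb R^d$ and input $(s,W,b)\in\mathbb R\times\mathbb R^{d\times d}\times\mathbb R^d$. The map $\Sigma$ applies an activation $\sigma$ to each coordinate.

**Assumption 1** *The activation $\sigma$ is nondecreasing, nonconstant, bounded below, and has a finite Lipschitz constant $\overline{D\sigma}$.*

This covers the ReLU, soft plus, logistic function, and hyperbolic tangent. The constraints of (Marchi et al., 2021) are:

$$s(k)w_{ij}(k)\ge0\quad(i\ne j),\qquad 1+s(k)w_{ii}(k)\overline{D\sigma}\ge0.\tag{2}$$

A *monotone network* of depth $\ell$ is a map $\phi=\beta\circ Z^\ell\circ\alpha:\mathbb R^n\to\mathbb R^m$. Here $Z^\ell$ is the $\ell$-step flow of (1) under an input satisfying (2), $\alpha(x)=(x,0)$, and $\beta$ retains $m$ coordinates. Such a map preserves the coordinatewise order. Marchi et al. take $m=n$, $d=2n$, and $\alpha(x)=(x,x)$. We treat the width as a parameter. The initial content of the additional neurons is immaterial, since they can be reset.

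### 2.2. The approximation bound

For an $L$-Lipschitz map $f$, a monotone map $\phi$, and a linear map $A$, Theorem 7 of (Marchi et al., 2021) gives:

$$\|f-(\phi+A)\|_{L^\infty(E)}\le3\|f-(\phi+A)\|_{L^\infty(E_\delta)}+2L\delta+2\|A\|\delta.\tag{3}$$

Thus $\|A\|$ determines how densely the domain must be sampled. Our proofs do not use (3), but it is the reason for keeping $\|A\|$ small.

### 2.3. Networks as programs

**Definition 1 (Program)** *A program has $n$ read-only input registers and $v$ working registers, initially zero. It is a finite sequence of instructions:*

$$y\leftarrow ay'+by''+c,\qquad y\leftarrow\max(y',y''),\qquad y\leftarrow\min(y',y''),$$

*where $y$ is a working register, $y',y''$ are any registers, and $a,b,c\in[-1,1]$. The outputs are read from designated working registers. The number of instructions is the length and $v$ is the memory. The program is monotone if $a,b\ge0$ in every instruction.*

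Unused registers are discarded and subroutines reuse memory. A constant or coefficient of magnitude $B$ costs $O(\log(2+B))$ instructions, by repeated doubling. Hence a feedforward or residual ReLU network of width $d$, with $S$ neurons and nonzero weights, all weights being bounded by $B$, is a program of length $O(S\log(2+B))$ and memory $O(d)$. To *clip* $t$ to $[a,b]$ means to form $\min(b,\max(a,t))$, which is monotone in $t$, $a$, and $b$.

**Proposition 2** *Let $F$ be computed by a monotone program of length $T$ and memory $v$.*

*(a) If $\sigma$ is the ReLU, then $F$ is a monotone network of width $n+v+1$ and depth at most $5T$, with $O(1)$ nonzero weights per layer, all in $[-2,2]$.*

*(b) Under Assumption 1, for each $\tau\in(0,1)$, a monotone network of the same width and of depth $O_\sigma(T(T+\log(1/\tau)))$ approximates $F$ on $E$ within $\tau$.*

**Proof** Give each register a neuron and keep one spare. Each instruction is evaluated in the spare neuron and then copied to its destination. It thus suffices to assign to a neuron $y$ the maximum or minimum of two affine functions $\lambda_1,\lambda_2$ of the other neurons, possibly equal, with nonnegative coefficients.

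(a) The updates $y+\sigma(\lambda-y)=\max(y,\lambda)$ and $y-\sigma(y-\lambda)=\min(y,\lambda)$ are layers satisfying (2) that fix all other neurons. In succession they assign $\lambda_1$ to $y$. A third layer brings in $\lambda_2$ when needed.

(b) Let $\bar\sigma=(\sigma-\inf\sigma)/\overline{D\sigma}$, and choose $B,\nu>0$ with $\bar\sigma(B)\ge4\nu$ and $\bar\sigma(-B)\le\nu$. For $t>0$, define:

$$\Phi_j(y)=y+t\,\bar\sigma\big((\lambda_j-y)/t\big),\qquad\Phi=\Phi_2\circ\Phi_1-3\nu t.$$

Each $\Phi_j$ is a layer satisfying (2), up to a translation of $y$ and a common translation of the other neurons. Since $\sigma$ is nonconstant, any such translation is realized by two layers with $W=0$. Therefore $\Phi$ costs $O(1)$ layers.

The maps $\Phi_j$ are nondecreasing and satisfy $\Phi_j(y)\ge y$. With $\mu=\max(\lambda_1,\lambda_2)$, it follows that $\Phi(y)\le y-\nu t$ for $y\ge\mu+Bt$ and $\Phi(y)\ge y+\nu t$ for $y\le\mu-Bt$. Monotonicity of $\Phi$ then gives:

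$$|\Phi(y)-\mu|\le\max(|y-\mu|,Bt)-\nu t.$$

So $\lceil B/\nu\rceil$ iterations reduce an error of $2Bt$ to $Bt$, after which we halve $t$. For minima, use the updates $y-t\bar\sigma((y-\lambda_j)/t)$ and add $3\nu t$.

On $E$, the registers are bounded by $3^T$, and each instruction is 2-Lipschitz. Accuracy $2^{-T-1}\tau$ per assignment therefore suffices, and it takes $O(T+\log(1/\tau))$ halvings. ■

## 3. Main results

### 3.1. Removing negative weights on the integer lattice

We first show that monotone programs can round cheaply.

**Lemma 3** *Let $R\ge2$ and $0<\rho\le1/2$. A monotone program of length $O(\log R\,\log(1/\rho))$ and memory $O(1)$ computes a nondecreasing function $\mathrm{st}:\mathbb R\to\mathbb R$ such that:*

$$\mathrm{st}(t)=q\qquad\text{whenever } q\in\mathbb Z,\quad|q|\le R,\quad q\le t\le q+1-\rho.$$

*Moreover, a program of length $O(\log R)$ and memory $O(1)$, not necessarily monotone, computes $\mathrm{dist}(t,\mathbb Z)$ on $[-R,R]$.*

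**Proof** Let $j=\lceil\log(R+1)\rceil$ and $|t|\le2^j$. Starting from $y=t$, apply $y\leftarrow|y-c|$ for $c=0,2^{j-1},\dots,2,1,1/2$. The integer folds preserve the distance to $\mathbb Z$ and end in $[0,1]$. The last fold therefore yields $1/2-\mathrm{dist}(t,\mathbb Z)$. Working with quantities scaled by $2^{-j}$, and undoing the scaling at the end, takes $O(j)$ instructions.

Now store $y^\pm=t\pm y$ in place of $y$. The initial pair is $(2t,0)$, and a fold becomes the monotone operation:

$$(y^+,y^-)\leftarrow\big(\max(y^+-c,\,y^-+c),\ \min(y^+-c,\,y^-+c)\big).$$

Hence $\psi(t)=t-\mathrm{dist}(t,\mathbb Z)$ is computed on $[-2^j,2^j]$ by a monotone program of length $O(j)$. On $[q,q+1]$, the $i$-th iterate of $\psi$ is $\max(q,\,q+1-2^i(q+1-t))$. Take $i=\lceil\log(1/\rho)\rceil$. ■

The next lemma adds one arbitrary bit to the sum of the coordinates of an integer vector.

**Lemma 4** *Let $\chi:\mathbb R^n\to\mathbb R$ be computed by a program of length $T\ge1$ and memory $v$, and let $R\ge2$. There is a function $\Theta$ with $u\le\Theta\le u+1$ on $\mathbb R^n$ and:*

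$$\Theta(q)=u(q)+\chi(q)\qquad\text{whenever } q\in\mathbb Z^n,\quad|u(q)|\le R,\quad\chi(q)\in\{0,1\}.$$

*It is computed by a monotone program of length $O(T(n+\log R))$ and memory $2v+O(1)$ that reads its inputs $O(Tn)$ times.*

**Proof** For each working register $y$, last written at step $t'$, we store the pair $u\pm2^{-t'}y$. Initially $t'=0$ and both entries equal $u$.

Before step $t$, for any register $y'$ and any $|\mu|\le2^{1-t}$, the quantity $u+\mu y'$ can be formed with $O(n)$ monotone instructions. For a working register it is a convex combination of the stored pair. For an input it is a linear form with coefficients in $[0,2]$. Step $t$ is now simulated using:

$$u\pm2^{-t}(ay'+by''+c)=\tfrac12(u\pm2^{1-t}ay')+\tfrac12(u\pm2^{1-t}by'')\pm2^{-t}c,$$

$$u+2^{-t}\max(y',y'')=\max(u+2^{-t}y',\,u+2^{-t}y''),$$

$$u-2^{-t}\max(y',y'')=\min(u-2^{-t}y',\,u-2^{-t}y''),$$

and the corresponding identities for minima. At the end we have $u+2^{-T}\chi$.

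Apply Lemma 3, with range $R+1$ and $\rho=2^{-T}$, to $u+2^{-T}\chi+1-2^{-T}$. At the points $q$ in the statement, the result is $u$ if $\chi=0$ and $u+1$ if $\chi=1$. Clipping to $[u,u+1]$ gives $\Theta$. ■

The first half of this proof already converts a program of length $S$ into a monotone network with a skip connection, but one of norm $n2^S$. We now bring this norm down to its optimal value.

### 3.2. Simulation with a skip connection of optimal norm

The bit in Lemma 4 is worth exactly one step of the lattice. On a grid of step $h$, the value of a 1-Lipschitz function at the center of a cell determines its other values in the cell to within $h/2$. One bit can therefore distinguish values that are $h$ apart. This match, combined with an average over shifts of the grid, produces the sharp constant.

**Lemma 5** *Let $f:E\to[0,1]$ be 1-Lipschitz. Let $g:\mathbb R^n\to[0,1]$ be computed by a program of length $S$ and memory $v$, with $|f-g|\le e$ on $E_\delta$. For an integer $Q\ge2$, put:*

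$$\varepsilon=e+\delta/2,\qquad\gamma=\delta/Q,\qquad\Lambda=\log(nQ/\delta).$$

*Let $I\subset\mathbb R$ be a closed interval repeated with a period in $[\delta,4]$, and let $J\subset\mathbb R$ be nonempty. Let $h\le2$ be a positive integer multiple of $\gamma$ with $h+2\varepsilon+\gamma\le\mathrm{dist}(I,J)$. Then a monotone program of length $O(n^2QS\Lambda^4)$ and memory $2v+O(1)$ computes a function $H$ such that, for $x\in E$:*

$$f(x)\in I\implies H(x)\ge u(x)+(1-1/Q)h,\qquad f(x)\in J\implies H(x)\le u(x).$$

**Proof** Set $N=4nQ$, $M=\lceil1/h\rceil$, and $\mathcal B=\{0,\dots,M\}^n$. The shift $\theta$ ranges over $\{0,1/N,\dots,(N-1)/N\}$.

For $q\in\mathcal B$, let $c_i=h(q_i+1/2-\theta)$. Define $p_\theta(q)\in E_\delta$ by clipping each number $\delta\lfloor c_i/\delta+1/2\rfloor$ to $[0,1]$. The argument of this floor is a multiple of $1/(NQ)$ of size $O(1/\delta)$, so Lemma 3 evaluates it exactly in $O(\Lambda^2)$ instructions. Let $\chi_\theta(q)$ be the following number, clipped to $[0,1]$:

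$$\frac{h/2+\varepsilon+\gamma-\mathrm{dist}\big(g(p_\theta(q)),I\big)}{\gamma}.$$

The distance to $I$ is obtained from the last claim of Lemma 3. We recompute a coordinate of $p_\theta(q)$ whenever the program for $g$ reads it. Then $\chi_\theta$ is computed on $\mathcal B$ with length $O(S\Lambda^2)$ and memory $v+O(1)$. Let $\Theta_\theta$ be the function given by Lemma 4 for this program, with $R=2nM$.

For $x\in E$, put $q_i^\theta=\mathrm{st}(x_i/h+\theta)$, using range $M+1$ and $\rho=1/N$. Call $\theta$ *good* if none of the numbers $x_i/h+\theta$ has fractional part greater than $1-1/N$. Each coordinate excludes at most one shift, so all but at most $n$ shifts are good.

For a good shift, $q_i^\theta=\lfloor x_i/h+\theta\rfloor$. Hence $q^\theta\in\mathcal B$ and:

$$\|p_\theta(q^\theta)-x\|\le(h+\delta)/2,\qquad|g(p_\theta(q^\theta))-f(x)|\le h/2+\varepsilon.\tag{4}$$

It follows that $\chi_\theta(q^\theta)=1$ if $f(x)\in I$, and $\chi_\theta(q^\theta)=0$ if $f(x)\in J$.

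For each $i$, the difference $q_i^\theta-\lfloor x_i/h+\theta\rfloor$ vanishes except for at most one shift. At that shift it lies in $[0,1]$, because $\mathrm{st}$ is nondecreasing. Hermite's identity $\sum_\theta\lfloor t+\theta\rfloor=\lfloor Nt\rfloor$ then gives:

$$\Big|\frac hN\sum_\theta u(q^\theta)-u(x)\Big|\le\frac{nh}N.\tag{5}$$

Define:

$$H(x)=\frac hN\sum_\theta\Theta_\theta(q^\theta)-\frac{2nh}N.$$

Since $0\le\Theta_\theta-u\le1$ everywhere, the sum $\sum_\theta(\Theta_\theta-u)(q^\theta)$ is at least $N-n$ when $f(x)\in I$ and at most $n$ when $f(x)\in J$. Together with (5) and $4n/N=1/Q$, this proves both inequalities.

We recompute $q_i^\theta$ at each of the $O(nS\Lambda^2)$ input reads of $\Theta_\theta$. Each shift then costs $O(nS\Lambda^4)$ instructions, and all shifts use the same memory. ■

It remains to combine the scales $h$. Adding their contributions would multiply $\|A\|$ by the number of scales, and comparing all pairs of values of $f$ would cost a power of $1/\delta$. We avoid both losses by computing $f$ modulo a period that is repeatedly doubled. This gives the main result of the paper.

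**Theorem 6** *Let $L\ge1$, $\eta\in(0,1]$, and let $f:E\to[0,1]^m$ be $L$-Lipschitz. Suppose that $\|f-g\|_{L^\infty(E_\delta)}\le e$ and that each component of $g$ is computed by a program of length $S\ge1$ and memory $v$. Put $A=-(1+\eta)L\mathbf 1$, so that $\|A\|=(1+\eta)nL$. There is a monotone ReLU network $\phi$ of width $n+m+2v+O(1)$ and depth:*

$$O\Big(S\,mn^2\eta^{-3}\log^5\frac{2nL}{\eta\delta}\Big),\tag{6}$$

*with $O(1)$ nonzero weights per layer, all in $[-2,2]$, such that:*

$$\|f-(\phi+A)\|_{L^\infty(E)}\le(1+\eta)\Big(e+\frac{L\delta}2\Big).\tag{7}$$

*The implied constants are absolute. For any activation satisfying Assumption 1, the bound (7) is attained with the same $A$, the same width, and depth at most $O_\sigma(1)$ times the square of (6).*

**Proof** We treat the components one after another, keeping one register for each result. Dividing by $L$, and multiplying back at the end, reduces the problem to $m=1$ and $L=1$. Clip $g$ to $[0,1]$. Put $K=1+\eta$ and $Q=\lceil34/\eta\rceil$, and let $\varepsilon,\gamma,\Lambda$ be as in Lemma 5. We need a monotone program that is within $K\varepsilon$ of $Ku+f$. If $\varepsilon\ge1/2$, then $Ku+1/2$ will do, so assume $\varepsilon<1/2$.

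For $P>0$, consider the four triangle waves:

$$\mathcal W_P=\big\{t\mapsto\mathrm{dist}(t-jP/4,\,P\mathbb Z)\ :\ j=0,1,2,3\big\}.$$

This set is closed under $\omega\mapsto P/2-\omega$. Say that the period $P$ is *resolved* if, for each $\omega\in\mathcal W_P$, a register holds a function $F_\omega$ with:

$$|F_\omega(x)-Ku(x)-\omega(f(x))|\le K\varepsilon\qquad\text{for all }x\in E.\tag{8}$$

The period $4\varepsilon$ is resolved by $F_\omega=Ku+\varepsilon$. Once a period $P\ge2$ is resolved we are done, since $\mathrm{dist}(t,P\mathbb Z)=t$ on $[0,1]$. It therefore suffices to pass from $P$ to $2P$ when $4\varepsilon\le P<2$.

Fix $\omega\in\mathcal W_{2P}$. Divide the circle $\mathbb R/2P\mathbb Z$ into $2Q$ closed arcs of length $P/Q$, viewed also as periodic subsets of $\mathbb R$. For each ordered pair $(I,J)$ of arcs we construct a function $G_{IJ}$ satisfying:

$$\begin{aligned}f(x)\in I&\implies G_{IJ}(x)\ge Ku(x)+\omega(f(x))-K\varepsilon,\\ f(x)\in J&\implies G_{IJ}(x)\le Ku(x)+\omega(f(x))+K\varepsilon.\end{aligned}\tag{9}$$

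Then $F_\omega=\max_I\min_JG_{IJ}$ satisfies (8). Indeed, if $f(x)$ lies in the arc $I_0$, the choice $I=I_0$ gives the lower bound, and the choice $J=I_0$ for each $I$ gives the upper bound. Let $\Delta=\mathrm{dist}(I,J)$.

*Nearby arcs: $\Delta\le P/8$.* Both arcs lie in an arc $\Gamma$ of length at most $P/4$. We claim that $\omega=\omega'+c$ on $\Gamma$ for some $\omega'\in\mathcal W_P$ and some constant $c$.

If $\Gamma$ contains a corner $t_0$ of $\omega$, then $t_0\in(P/2)\mathbb Z$ and $\omega(t)=\omega(t_0)\pm\mathrm{dist}(t-t_0,P\mathbb Z)$ on $\Gamma$. Otherwise $\omega$ has constant slope $\pm1$ on $\Gamma$. In that case $\Gamma$ lies in an interval $[jP/4,\,jP/4+P/2]$ with $j\in\mathbb Z$, on which a member of $\mathcal W_P$ has slope 1. In both cases the symmetry of $\mathcal W_P$ supplies either sign, which proves the claim. Hence $G_{IJ}=F_{\omega'}+c$ satisfies (9).

*Distant arcs: $\Delta>P/8$.* Put $a=\max_I\omega-K\varepsilon$ and $b=\min_J\omega+K\varepsilon$. It suffices to have $G_{IJ}\ge Ku+a$ when $f\in I$, and $G_{IJ}\le Ku+b$ when $f\in J$. If $a\le b$, take $G_{IJ}=Ku+b$.

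Otherwise, since $\omega$ is 1-Lipschitz:

$$0<a-b\le\Delta+2P/Q-2K\varepsilon\le(1+16/Q)\Delta-2K\varepsilon.$$

Let $h$ be the largest integer multiple of $\gamma$ not exceeding $\Delta-2\varepsilon-\gamma$. From $P\ge4\varepsilon\ge2\delta$ we get $\gamma\le4\Delta/Q$. Thus $h\ge(1-8/Q)\Delta-2\varepsilon$, and also $h\le\Delta\le2$. Using $K\le2$ and $\eta\ge34/Q$, we obtain:

$$K(1-1/Q)h\ \ge\ K(1-9/Q)\Delta-2K\varepsilon\ \ge\ (1+16/Q)\Delta-2K\varepsilon\ \ge\ a-b.$$

In particular $h>0$, so Lemma 5 applies, and $G_{IJ}=KH+b$ satisfies (9).

There are $O(\Lambda)$ periods. Each requires $O(Q^2)$ applications of Lemma 5, for a total length of $O(n^2Q^3S\Lambda^5)$. Beyond the memory of that lemma, we store only $u$, the old and new functions $F_\omega$, and a running minimum. Proposition 2(a) gives the ReLU network.

For other activations, run the construction with $\eta/2$, add $\eta Lu/2$ to each output, and apply Proposition 2(b) with $\tau=\eta\delta/4$. ■

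The construction is explicit and uses only $g$, $L$, $e$, $\delta$, and $\eta$. It assumes nothing about $g$ away from the samples. One may therefore train an unconstrained network by any method, measure its training error $e$, and impose (2) afterwards. For the converted network, the right-hand side of (3) is at most $6e+9nL\delta$, whatever the size of $g$.

Neither the norm of $A$ nor the error in Theorem 6 can be improved beyond the factor $1+\eta$.

**Proposition 7** *Let $L\ge1$.*

*(a) If $\phi$ is monotone and $\phi+A$ approximates $f(x)=\max(0,1-L\|x\|)$ on $E$ within $\tau$, then $\|A\|\ge(1-2\tau)nL$.*

*(b) If $e+L\delta/2\le1/2$, no approximation determined by $g$, $L$, $e$, and $\delta$ can guarantee an error below $e+L\delta/2$.*

**Proof** (a) Write $A=(a_1,\dots,a_n)$. Let $x$ have $i$-th coordinate $1/L$ and all others zero. Then $1-\tau\le\phi(0)\le\phi(x)\le\tau-a_i/L$. Hence $-a_i\ge(1-2\tau)L$ for every $i$.

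(b) Both functions $1/2\pm(e+L\,\mathrm{dist}(x,E_\delta))$ are consistent with $g=1/2$. They differ by $2e+L\delta$ at the center of a cell. ■

The width can be made independent of the computation being simulated.

**Corollary 8** *Let $1/\delta$ be a power of two. Suppose that $g:E_\delta\to[0,1]^m$ is computed, in binary notation, by a Boolean circuit of fan-in two with $S$ nodes, counting inputs and outputs. Then Theorem 6 holds with width $n+m+O(1)$ and with $S^3$ in place of $S$.*

**Proof** As in (Siegelmann and Sontag, 1995), we pack many bits into one real number. Store the values $\xi_j$ of the nodes evaluated so far as $y=\sum_j2^{-j}\xi_j$. Then $\xi_j=\lfloor2^jy\rfloor-2\lfloor2^{j-1}y\rfloor$. Lemma 3, with $R=2^S$ and $\rho=2^{-S}$, evaluates these floors exactly in $O(S^2)$ instructions. The same formula reads the digits of the inputs. The gates are $\min$, $\max$, and $\xi\mapsto1-\xi$, and each output is a weighted sum of node values. Every component of $g$ thus has a program of length $O(S^3)$ and memory $O(1)$. ■

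Conversely, a ReLU network of width $d$ and depth $\ell$, with weights in $[-2,2]$, can be evaluated to $b$ bits by arithmetic with $O(b+\ell\log(2d))$ digits. Consider then a sequence of $L_n$-Lipschitz maps $[0,1]^n\to[0,1]^n$, with $L_n\ge1$ and $\log L_n$ polynomially bounded. It can be evaluated to $b$ bits by Boolean circuits of size $\mathrm{poly}(n,b)$ *if and only if* it can be approximated within $2^{-b}$ by monotone ReLU networks of width $2n+O(1)$, depth $\mathrm{poly}(n,b)$, weights in $[-2,2]$, and $\|A\|\le2nL_n$. In particular, a superpolynomial lower bound for this architecture would also be one for general Boolean circuits.

### 3.3. The tradeoff between the skip connection and the size

Proposition 7(a) does not apply to a monotone target, which can be approximated with $A=0$. For such targets the skip connection affects only the size. We first bound the cost of shrinking it by a factor $r$.

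**Theorem 9** *In the setting of Theorem 6, let $m=1$, let $f$ be monotone, and let $r\ge1$ be an integer. For $A=-(L/r)\mathbf 1$, there is a monotone ReLU network $\phi$, of width and depth at most $S(2nL/\delta)^{O(r)}$, such that $\|f-(\phi+A)\|_{L^\infty(E)}\le e+2L\delta$.*

**Proof** Reduce to $L=1$ and clip $g$ as before. We use the notation of Lemma 5 and its proof with $Q=2$, so that $\gamma=\delta/2$ and $N=8n$. For each $a,b\in\{0,\delta,\dots,1\}$ we construct $G_{ab}$ with:

$$f\ge a\implies G_{ab}\ge u/r+a-2\varepsilon-\delta,\qquad f\le b\implies G_{ab}\le u/r+b.\tag{10}$$

Rounding $f(x)$ down to choose $a$, and up to choose $b$, shows that $\max_a\min_bG_{ab}-u/r-f$ takes values in $[-2\varepsilon-2\delta,\,\delta]$. Adding a constant then gives the error $\varepsilon+3\delta/2=e+2\delta$.

Let $h$ be the largest integer multiple of $\gamma$ not exceeding $a-b-2\varepsilon-\gamma$. Then $h\ge a-b-2\varepsilon-\delta$. If $h\le0$, take $G_{ab}=u/r+b$. Otherwise use $I=[a,1]+4\mathbb Z$ and $J=[0,b]$, fix a shift $\theta$, and set:

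$$Y_1=\{q\in\mathcal B: f(p_\theta(q))\ge a-(h+\delta)/2\},\qquad Y_0=\{q\in\mathcal B:\chi_\theta(q)=0\}.$$

We have $\chi_\theta=1$ on $Y_1$. Since $f$ and $p_\theta$ are monotone, $Y_1$ is upward closed in $\mathcal B$.

We build monotone programs $\Theta^j$ such that $u\le\Theta^j\le u+j$ everywhere, $\Theta^j=u+j$ on $Y_1$, and $\Theta^j=u$ on $Y_0$. Start with $\Theta^1=\Theta_\theta$. Let $\pi$ denote clipping to $[0,1]$, and let $q^{i,t}$ be $q$ with $q_i$ replaced by $\max(q_i,t)$. For $c=0,\dots,nM$, define:

$$C_c(q)=\sum_{i=1}^n\sum_{t=1}^M\pi\big(\Theta^j(q^{i,t})-c-j\big),$$

$$V_c(q)=(c+j+1)\min\Big(\pi\big(\Theta^j(q)-c-j+1\big),\ \pi\big(C_c(q)-nM+c+1\big)\Big).$$

Let $\Theta^{j+1}$ be $\max_cV_c$ clipped to $[u,u+j+1]$.

Suppose that $q\in Y_1$, and take $c=u(q)$. There are $nM-c$ pairs $(i,t)$ with $t>q_i$. For each of them $q^{i,t}\in Y_1$ and $u(q^{i,t})\ge c+1$, so each contributes 1 to $C_c(q)$. Thus $V_c(q)=u(q)+j+1$.

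Suppose that $q\in Y_0$. We check that $V_c(q)\le u(q)$ for all $c$. This is immediate if $u(q)\ge c+j+1$. If $u(q)\le c+j-1$, the first entry of the minimum vanishes. If $u(q)=c+j$, the $c+j$ pairs with $t\le q_i$ contribute nothing to $C_c(q)$. Then $C_c(q)\le nM-c-1$ and the second entry vanishes. This completes the induction.

Now let $H=(h/N)\sum_\theta\Theta_\theta^{2r}(q^\theta)-rh/2$. By (4), a good shift has $q^\theta\in Y_1$ when $f(x)\ge a$, and $q^\theta\in Y_0$ when $f(x)\le b$. At most one eighth of the shifts fail to be good. In these two cases, (5) gives respectively:

$$H-u\ge-\frac h8+\frac{7rh}4-\frac{rh}2\ge rh,\qquad H-u\le\frac h8+\frac{rh}4-\frac{rh}2\le0.$$

Hence $G_{ab}=H/r+b$ satisfies (10). Each induction step multiplies the length by $(2nM)^{O(1)}$, where $M\le2/\delta$. Proposition 2(a) finishes the proof. ■

A dependence that is exponential in a power of $r$ cannot be avoided. Like Mikulincer and Reichman (2022), we start from the function of Tardos. We use two published facts about graphs on $\nu$ vertices, with $\nu$ large and $\kappa=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$:

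1. There is a monotone Boolean function $G$ of the edges, computable in polynomial time, that equals 1 on graphs containing a $\kappa$-clique and 0 on $(\kappa-1)$-colorable graphs (Tardos, 1988).
2. Every circuit that takes these values on these graphs, and whose gates are nondecreasing real functions of at most two arguments, has size $2^{\Omega((\nu/\log\nu)^{1/3})}$ (Pudlák, 1997).

**Theorem 10** *There is a constant $r_0$ such that, for all integers $n\ge r\ge r_0$, some monotone 1-Lipschitz function $f:E\to[0,1]$ has the following properties.*

*(a) On every dyadic grid $E_\delta$, it is computed exactly by a program of length $\mathrm{poly}(n,\log(1/\delta))$.*

*(b) Let $\phi$ be a monotone network of width $d$ and depth $\ell$, with any activation satisfying Assumption 1. If $\|A\|\le n/(8r)$ and $\|f-(\phi+A)\|_{L^\infty(E)}\le1/4$, then $d\ell\ge2^{r^{1/7}}$.*

**Proof** Let $\nu$ be the largest integer with $\binom\nu2\le r$. Extend $G$ to edge weights in $[0,1]$ by:

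$$\widehat G(y)=\max_{\Gamma:\,G(\Gamma)=1}\ \min_{i\in\Gamma}y_i,$$

where $\Gamma$ ranges over edge sets. Choose $\lfloor n/r\rfloor\ge n/(2r)$ disjoint blocks of $\binom\nu2$ coordinates, and let $f$ be the maximum of $\widehat G$ over the blocks. This function is monotone and 1-Lipschitz.

The number $\widehat G(y)$ is the largest coordinate $t$ of $y$ for which $G(\{i:y_i\ge t\})=1$. Thus $f$ is computable in polynomial time, and the proof of Corollary 8 gives (a).

For (b), write $A=(a_1,\dots,a_n)$. Some block satisfies $\sum|a_i|\le1/4$. If $x,x'$ are Boolean vectors supported on this block with $G(x)=1$ and $G(x')=0$, then:

$$\phi(x)-\phi(x')\ge1-\tfrac12-|A(x-x')|\ge\tfrac14.$$

So a threshold applied to $\phi$ computes $G$.

By (2), the update of neuron $i$ is a nondecreasing function of the two quantities $z_i$ and $\sum_{j\ne i}|w_{ij}|z_j$. The network therefore yields a circuit of the kind in fact 2, with $O(d^2\ell)$ gates. Since $(\nu/\log\nu)^{1/3}=r^{1/6-o(1)}$, the claim follows for large $r$. ■

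Taking $r=\lfloor\frac18\log^8n\rfloor$ gives a monotone target that has polynomial-size networks with $\|A\|=2n$, by Theorem 6, and none with $\|A\|\le n/\log^8n$. Marchi et al. (2021) suggest penalizing $\|A\|$ during training. Theorems 6 and 10 show that a penalty which keeps $\|A\|$ near $nL$ is compatible with polynomial size, while a much stronger one need not be.

## 4. Conclusions

The constraints that give deep residual networks a deterministic error bound increase their size only polynomially. This holds for every Lipschitz target, in every dimension, and with a skip connection of asymptotically optimal norm. The exponential gap between monotone and unconstrained networks thus disappears after adding a single matrix of rank one, and a superpolynomial gap returns when its norm is reduced by a polylogarithmic factor.

These results concern the size of the network. They do not reduce the number of samples needed to cover the domain, and they do not analyze projected gradient descent. It remains open whether the width $2n+O(1)$ can be lowered to $2n$, and where the true exponent lies between the bounds of Theorems 9 and 10.
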